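# Sign patterns with no linear-size tight cycle relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cycle relaxation of the cut polytope is tight for all objectives with a given sign pattern exactly when the associated signed graph has no odd-$K_5$ minor. We ask which of these sign patterns admit a tight linear program with $O(m)$ inequalities, where $m$ is the number of edges and auxiliary variables are allowed. We construct planar signed graphs, whose negative edges form a path on the outer face, that require $\Omega(m\log\log m)$ inequalities. The same bound holds for the cut cones of these graphs. In the plane this is the only obstruction: a minor-closed class of planar signed graphs has tight formulations of linear size if and only if it omits some square grid with one negative side. Outside the plane there is a second obstruction, with no odd-$K_5$ minor and no two disjoint odd cycles, that requires $\Omega(m\log m)$ inequalities. In contrast, linear size suffices for zero-one quadratic programs whose sign pattern has no odd-$K_4$ minor.

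**Keywords:** cut cone; metric polytope; cycle relaxation; signed graph; odd minor; extended formulation.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and $m$ edges, and let $\mathrm{CUT}(G)$ be the convex hull of the incidence vectors of its cuts $\delta(S)$, $S\subseteq V$. Consider the problem

$$\min\{w^Tz : z\in \mathrm{CUT}(G)\}. \tag{CUT}$$

We say that $w$ has *sign pattern* $\Sigma\subseteq E$ if it is negative on $\Sigma$ and positive elsewhere. A cycle of the signed graph $(G,\Sigma)$ is *odd* if it has an odd number of edges in $\Sigma$.

Michini [12] proved that, for such $w$, the metric polytope can be replaced by the polyhedron $\mathrm{MET}(G,\Sigma)$ without changing the set of optima. This polyhedron is defined by

$$z(C\cap\Sigma)-z(C\setminus\Sigma)\le |C\cap \Sigma|-1\qquad C \text{ odd cycle}, \tag{1}$$

together with $z_e\le 1$ for $e\in\Sigma$ and $z_e\ge0$ for $e\notin\Sigma$. Using a theorem of Guenin [9], she deduced that the relaxation solves (CUT) for every $w$ with sign pattern $\Sigma$ if and only if $(G,\Sigma)$ has no odd-$K_5$ minor. Weller [19] obtained the corresponding characterization for graphical models.

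Knowing the sign pattern therefore allows one to discard inequalities. We study how small the linear program can become. A *tight formulation* for $(G,\Sigma)$ is a system of linear equations and inequalities, in $z$ and any auxiliary variables, over which the minimum of $w^Tz$ equals the value of (CUT) for every $w$ with sign pattern $\Sigma$. Let $\tau(G,\Sigma)$ be the least number of inequalities in a tight formulation.

When there is no odd-$K_5$ minor, compact formulations of the metric polytope [2, 13] give $\tau=O(nm)$. Linear size is known for series-parallel graphs [13]. Our first result shows that it fails for very simple planar sign patterns. For $k\ge2$, let $F_k$ be the $k\times k$ grid whose negative edges are the edges of its top row.

**Theorem 1.** *There are arbitrarily large planar signed graphs $(H,\Sigma)$ of maximum degree four, each a minor of some $F_k$, such that $\Sigma$ is a path on the outer face and*
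$$\tau(H,\Sigma)=\Omega(m\log\log m).$$

The proof uses only cycles with a single negative edge, for which (1) is homogeneous. It therefore applies to the *cut cone*, the conic hull of the incidence vectors of cuts.

**Corollary 1.** *Every extended formulation of the cut cone of the planar graphs $H$ in Theorem 1 has $\Omega(m\log\log m)$ inequalities.*

Theorem 1 marks exactly where linear size is lost in the plane.

**Theorem 2.** *Let $\mathcal G$ be a minor-closed class of planar signed graphs. Then $\tau=O(m)$ on $\mathcal G$ if and only if $F_k\notin\mathcal G$ for some $k$.*

Planarity cannot be replaced here by the absence of an odd-$K_5$ minor.

**Theorem 3.** *There are arbitrarily large signed graphs of maximum degree four, with no odd-$K_5$ minor and no two node-disjoint odd cycles, for which $\tau=\Omega(m\log m)$. In particular, they have no $F_4$ minor.*

Michini also considered the problem

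$$\max\Big\{c^Tx+\sum_{ij\in E}q_{ij}x_ix_j : x\in\{0,1\}^V\Big\}, \tag{QP}$$

and showed that its cycle relaxation is tight when the sign pattern of $q$ has no odd-$K_4$ minor. That result does extend to linear size.

**Proposition 1.** *If $(G,\Sigma)$ has no odd-$K_4$ minor and no isolated node, then one linear system with at most $6m+9n$ inequalities gives the value of* (QP) *for every $c$ and every $q$ with sign pattern $\Sigma$.*

Table 1 collects these bounds. We do not claim that the growth rates in Theorems 1 and 3 are optimal, and we do not study the worst case over all planar sign patterns.

Table 1: Worst-case size of a smallest tight formulation

| Problem | Sign patterns | Size |
|---|---|---|
| (CUT) | no odd-$K_5$ minor | $O(nm)$ [2, 12, 13] |
| (CUT) | minors of the grids $F_k$ | $\Omega(m\log\log m)$ |
| (CUT) | planar, no $F_k$ minor, $k$ fixed | $O(m)$ |
| (CUT) | no odd-$K_5$ minor, no $F_4$ minor | $\Omega(m\log m)$ |
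| (QP) | no odd-$K_4$ minor | $O(m)$ |

We mention some related work. Planarity does give linear-size formulations for spanning trees [20]. The cut cone is the cone of $\mathrm{CUT}(G)$ at a vertex, and such cones can be much easier to describe than the whole polyhedron, as happens for $T$-joins [18]. We know of no published superlinear lower bound for planar cut cones. Our lower bounds use the rectangle covering method of Yannakakis [21]. Weighting the entries over many scales to gain a logarithm is an idea used by Aprile et al. [1] for stable sets in bipartite graphs.

Both obstructions have relatives in the theory of odd minors. The grid $F_k$ is a signed version of the parity vortex of Choi et al. [4], and the graphs in Theorem 3 are versions of Reed's Escher walls [14]. The structure theorem of [4] also excludes a family of planar graphs with two odd faces. These graphs have linear-size formulations, so Theorem 2 needs a separate argument. For the stable set problem, odd faces are studied in [7], and formulations for graphs without two disjoint odd cycles in [5].

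Section 2 contains preliminaries and Section 3 presents the examples. We prove Theorems 1 and 3 in Section 4, Theorem 2 in Section 5, and Proposition 1 in Section 6.

## 2 Preliminaries on signed graphs and formulations

We write $[t]=\{1,\dots,t\}$. For a statement $A$, we let $\mathbf 1[A]$ be its truth value. Graphs may have parallel edges but no loops. We write $G$ for $(G,\Sigma)$ when the signature is clear.

*Resigning* replaces $\Sigma$ by $\Sigma\triangle\delta(S)$ and preserves the odd cycles. A *minor* is obtained by resigning, deleting edges or nodes, and contracting positive edges. An *odd-$K_t$* is a $K_t$ with all edges negative. The parity of a walk is the parity of the number of negative edges it traverses. Every odd closed walk contains an odd cycle. A *digon* is a pair of parallel edges of opposite signs.

Replacing $z_e$ by $1-z_e$ on $\Sigma$ maps $\mathrm{MET}(G,\Sigma)$ onto

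$$P(G)=\{\zeta\in\mathbb R^E_+ : \zeta(C)\ge1 \text{ for every odd cycle } C\}.$$

Let $\xi(G)$ be the least number of inequalities in an extended formulation of $P(G)$, or equivalently of $\mathrm{MET}(G,\Sigma)$.

**Lemma 1.** *If $G$ has no odd-$K_5$ minor, then $\xi(G)-m\le\tau(G)\le\xi(G)$.*

*Proof.* The upper bound follows from [12]. Let $R$ be the closure of the set of vectors with sign pattern $\Sigma$, and let $Q$ be the projection of a tight formulation. The polyhedra $Q+R$ and $\mathrm{MET}(G,\Sigma)$ are closed under adding vectors of $R$, and have the same finite minimum for each $w$ in the interior of $R$.

A point belonging to only one of them would be strictly separated from the other by some $w\in R$. Adding a small interior vector of $R$ to $w$ preserves the strict separation, a contradiction. Hence the two polyhedra coincide. Describing $R$ takes $m$ inequalities. □

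Given finitely many points and valid inequalities of a polyhedron, a *rectangle* consists of some of the inequalities and some of the points, such that each chosen inequality has positive slack at each chosen point.

**Lemma 2** (Yannakakis [21])**.** *If the polyhedron has an extended formulation with $N-1$ inequalities, then $N$ rectangles cover all pairs with positive slack.*

Indeed, after lifting the points, Farkas' lemma expresses the slack of each valid inequality as a nonnegative combination of the $N-1$ slacks and the constant $1$. Each of these $N$ terms gives a rectangle.

## 3 Examples

For $a,b\in\mathbb Z^3$, let $\sigma(a,b)$ be the binary word $\sigma_1\sigma_2\sigma_3$ with $\sigma_l=\mathbf 1[a_l>b_l]$. A binary word is *monotone* if it changes value at most once. The non-monotone words of length three are $010$ and $101$.

The first example is used for Theorem 1.

**Example 1.** Take the grid with nodes $(p,q)$, where $1\le p\le r+1$ and $1-t\le q\le 2t+1$. Row $r+1$ is the top row. Its edges are negative and all others are positive. For each $y\in[t]$, add a positive edge from $(1,1-y)$ to $(1,t+1+y)$. Call the result $H_{r,t}$.

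The added edges can be drawn as nested arcs below the grid. Thus $H_{r,t}$ is planar, has maximum degree four, and has $\Theta(rt)$ edges. Routing the arcs through $t$ further rows shows that it is a minor of $F_k$ for large $k$.

For $i\in[t]$, let $e_i$ join $(r+1,i)$ and $(r+1,i+1)$. For $a\in[r]\times[t]\times[r]$, let $C(i,a)$ be the cycle formed by $e_i$ and the path through

$$
\begin{gathered}
(r+1,i),\ (a_1,i),\ (a_1,1-a_2),\ (1,1-a_2),\\
(1,t+1+a_2),\ (a_3,t+1+a_2),\ (a_3,i+1),\ (r+1,i+1).
\end{gathered}
$$

The middle step is an arc and the others are straight grid segments. The only negative edge of this cycle is $e_i$.

For $1\le h<j\le t$ and $b\in[r]\times\{0,\dots,t-1\}\times[r]$, let $S(h,j,b)$ consist of the nodes $(p,q)$ satisfying one of the following conditions:

- $1-b_2\le q\le h$ and $p\le b_1$;
- $h<q\le j$;
- $j<q\le t+1+b_2$ and $p\le b_3$.

**Lemma 3.** *Let $h\le i\le j$. Inequality* (1) *for $C(i,a)$ has positive slack at $\delta(S(h,j,b))$ if and only if the word*
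$$\mathbf 1[i=h]\ \ \sigma(a,b)\ \ \mathbf 1[i=j] \tag{2}$$
*is not monotone.*

*Proof.* Write $S=S(h,j,b)$. The path $C(i,a)-e_i$ visits, in order,
$$(r+1,i),\ (a_1,1),\ (1,1-a_2),\ (1,t+1+a_2),\ (a_3,t+1),\ (r+1,i+1).$$
The indicators of these nodes lying outside $S$ are $\mathbf 1[i=h],\sigma_1,\sigma_2,\sigma_2,\sigma_3,\mathbf 1[i=j]$. We check that each of the five subpaths between them crosses $\delta(S)$ at most once.

On the first subpath, if $i=h$, membership in $S$ means $p\le b_1$, and $p$ is nonincreasing. If $i>h$, the subpath is in $S$ while $q>h$, and membership is constant afterwards.

On the second subpath, membership means $p\le b_1$ and $q\ge1-b_2$. If $a_1\le b_1$, the first condition always holds, and $q$ is nonincreasing. Otherwise the horizontal part lies outside $S$, and the vertical part cannot leave $S$ once it enters. The third subpath is one edge, and the last two are symmetric to the first two.

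So the number of edges of the path in $\delta(S)$ is the number of changes in (2). The edge $e_i$ is in $\delta(S)$ exactly when this number is odd. The slack is therefore zero exactly when this number is at most one. □

The next example is used for Theorem 3.

**Example 2.** For each $l\in\{1,2,3\}$, with indices modulo three, take a grid of positive edges on the nodes $(l,u,v)$, $0\le u,v\le r$. For $u\in[r]$, join $(l,0,r+1-u)$ to $(l+1,u,0)$ by a negative edge. The resulting signed graph $M_r$ has maximum degree at most four and $\Theta(r^2)$ edges.

Regard the grids as discs with their standard orientations. The negative edges run along three twisted bands, so $M_r$ is embedded in a Möbius strip, and hence in the projective plane. Its odd cycles are exactly its one-sided cycles. No two of them are disjoint. Since $F_4$ has two disjoint odd cycles, it is not a minor of $M_r$.

Minors inherit an embedding of this kind. For an odd-$K_5$ the embedding would be cellular, since $K_5$ is not planar, and Euler's formula would give six faces. Each facial walk is two-sided, so it would have even length, at least four. This requires twelve edges. Hence $M_r$ has no odd-$K_5$ minor.

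For $a\in[r]^3$, let $C(a)$ be the odd cycle that crosses grid $l$ along straight segments through
$$(l,a_l,0),\quad(l,a_l,r+1-a_{l+1}),\quad(l,0,r+1-a_{l+1}).$$
For $b\in\{0,\dots,r\}^3$, let $S(b)=\{(l,u,v):u\le b_l,\ v\le r-b_{l+1}\}$.

**Lemma 4.** *Inequality* (1) *for $C(a)$ has positive slack at $\delta(S(b))$ if and only if $\sigma(a,b)\in\{000,111\}$.*

*Proof.* The first node of $C(a)$ in grid $l$ is in $S(b)$ exactly when $\sigma_l=0$. The last is in $S(b)$ exactly when $\sigma_{l+1}=1$. Thus all three negative edges of $C(a)$ are cut.

The path in grid $l$ crosses the cut at most once, as for the second subpath in Lemma 3. It does so exactly when $\sigma_l=\sigma_{l+1}$. The slack is $|\{l:\sigma_l=\sigma_{l+1}\}|-1$, which is two for constant words and zero otherwise. □

## 4 Lower bounds on tight formulations

Throughout this section $r=2^\ell$. The *dyadic intervals* are $[r]$ and the intervals obtained from it by repeated halving. A *tile* is a triple $\lambda=(x,y,I)$, where $x\in[r]$, $y\in[t]$ and $I$ is dyadic. Its *weight* is $|I|$, so the total weight of all tiles is $r^2t(\ell+1)$. Define

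$$a(\lambda)=(x,y,\min I),\qquad b(\lambda)=(x,y-1,\max I).$$

For $\lambda'=(x',y',I')$ we then have

$$\sigma(a(\lambda),b(\lambda'))=\mathbf 1[x>x']\ \ \mathbf 1[y\ge y']\ \ \mathbf 1[\min I>\max I']. \tag{3}$$

This word is $010$ when $\lambda=\lambda'$. Two tiles are *compatible* if (3) is non-monotone for both orderings of the pair.

**Lemma 5.** *A set of pairwise compatible tiles has weight less than $2r$.*

*Proof.* Take two compatible tiles. If $I\cap I'\neq\emptyset$, both words end in $0$. Both are then $010$, which forces $(x,y)=(x',y')$. Conversely, if $(x,y)=(x',y')$, both words begin with $01$. Both then end in $0$, so $I\cap I'\ne\emptyset$.

Group the tiles by $(x,y)$. The intervals in one group are distinct and nested, so their total length is less than twice the length of the largest. The largest intervals of different groups are disjoint. □

*Proof of Theorem 3.* Take $t=r$. Associate with $\lambda=(x,y,I)$ the cycle $C(x,r+1-y,\min I)$ and the set $S(x,r+1-y,\max I)$ of $M_r$. Compared with (3), this complements the middle bit. By Lemma 4, the cycle of $\lambda$ has positive slack at the cut of $\lambda'$ exactly when (3) is non-monotone.

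In a rectangle cover, the cycle and the cut of each tile therefore lie in a common rectangle. Tiles covered by the same rectangle are compatible. Lemmas 2 and 5 give
$$\xi(M_r)+1\ge r^2(\ell+1)/2.$$
The theorem follows from Lemma 1 and Example 2. □

In the planar example, the two outer bits of (2) must do the work of the twisted bands. We will show that a small cover often has a rectangle containing both a cut with $h=i$ and a cut with $j=i$.

*Proof of Theorem 1 and Corollary 1.* Set

$$d=8r^2,\qquad D=2^{2d+4},\qquad t=D^d.$$

Suppose that $N$ rectangles cover the pairs $(C(i,a),S(h,j,b))$ of $H_{r,t}$ with positive slack. We prove that

$$N\ge rt(\ell+1)/4. \tag{4}$$

We may assume $N\le r^2t$, as otherwise (4) is immediate. A rectangle *holds* the tile $\lambda$ at $i\in[t]$ if, for some $h<i<j$, it contains

$$C(i,a(\lambda)),\qquad S(h,i,b(\lambda)),\qquad S(i,j,b(\lambda)).$$

**Claim 1.** *Tiles held by the same rectangle at the same $i$ are compatible.*

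*Proof of claim.* Let $\sigma$ be the word (3) for two such tiles. By Lemma 3, neither $0\sigma1$ nor $1\sigma0$ is monotone. Thus $\sigma$ is neither nondecreasing nor nonincreasing. ⋄

Fix $x$ and $I$, and write $a_y,b_y$ for the vectors of the tile $(x,y,I)$. Call $(i,y)\in[t]^2$ *good* if some rectangle holds this tile at $i$. Our goal is to show that at least half of the pairs are good.

For a rectangle $\rho$ and an interval $J\subseteq[t]$, let
$$\alpha_\rho(J)=\min\{y: C(i,a_y)\in\rho\text{ for some }i\in J\},$$
with $\min\emptyset=\infty$. If $y'<y$, then $\sigma(a_{y'},b_y)=000$. The word (2) is then monotone, because $h<j$. Consequently

$$S(h,j,b_y)\in\rho\quad\Longrightarrow\quad\alpha_\rho([h,j])\ge y. \tag{5}$$

Let $L(J,y)=\{\rho:\alpha_\rho(J)=y\}$. For fixed $J$ these sets are disjoint, so their average size over $y\in[t]$ is at most $r^2$.

Divide $[t]$ into $D$ equal intervals, its *children*, and repeat until singletons are reached. For $0\le e\le d$, let $J_e(i)$ be the interval of depth $e$ containing $i$. For $e<d$, call $(i,y,e)$ *regular* if

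$$|L(J_e(i),y)|\le d \tag{6}$$

and

$$L(\{i\},y)\cap L(J_{e+1}(i),y)\subseteq L(J_e(i),y). \tag{7}$$

**Claim 2.** *At least three quarters of the triples $(i,y,e)$ are regular.*

*Proof of claim.* By Markov's inequality, (6) fails for a fraction at most $r^2/d=1/8$ of the triples.

Fix $(i,y)$ and $\rho\in L(\{i\},y)$. The sequence $\alpha_\rho(J_e(i))$ is nondecreasing in $e$ and ends at $y$. Hence $\rho$ violates (7) for at most one $e$. Averaging over $(i,y)$ shows that (7) also fails for a fraction at most $r^2/d$. ⋄

**Claim 3.** *Fix $y$ and an interval $J$ of depth $e<d$. Fewer than $D/4$ children of $J$ contain an $i$ for which $(i,y,e)$ is regular and $(i,y)$ is not good.*

*Proof of claim.* Otherwise, form a set $Z$ by choosing one such $i$ from each of $D/4$ children. Put $L=L(J,y)$. By (6), $|L|\le d$.

Take $h<i<j$ in $Z$. The pair $(C(i,a_y),S(h,j,b_y))$ has word $00100$, so it lies in some rectangle $\rho$. Since $J_{e+1}(i)\subseteq[h,j]$, (5) gives
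$$y\le\alpha_\rho([h,j])\le\alpha_\rho(J_{e+1}(i))\le\alpha_\rho(\{i\})\le y.$$
By (7), $\rho\in L$.

Classify each $i\in Z$ by the set of rectangles of $L$ containing $C(i,a_y)$. Some class $Z'$ has at least $D/2^{d+2}=2^{d+2}$ elements. Let $Z''$ consist of every second element of $Z'$, so that $|Z''|>2^d$.

Any $h<j$ in $Z''$ have an element of $Z'$ between them. We can therefore choose $\rho(h,j)\in L$ that contains $S(h,j,b_y)$ and all the cycles $C(i,a_y)$ with $i\in Z'$.

We finish with the classical coloring argument for shift graphs [6]. For $h\in Z''$, let
$$O(h)=\{\rho(h,j):j\in Z'',\ j>h\}\subseteq L.$$
There are $h<i$ in $Z''$ with $O(h)=O(i)$. Hence $\rho(h,i)=\rho(i,j)$ for some $j>i$. This rectangle holds $(x,y,I)$ at $i$, contradicting the choice of $Z$. ⋄

By Claims 2 and 3, the fraction of pairs $(i,y)$ that are not good is at most $1/4+1/4$. This is true for every $x$ and $I$. By averaging, there is an $i$ at which the held tiles have total weight at least $r^2t(\ell+1)/2$. By Claim 1 and Lemma 5, each rectangle accounts for weight less than $2r$. This proves (4).

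Here $m=\Theta(rt)$ and $\log t=\Theta(r^4)$, so the right-hand side of (4) is $\Omega(m\log\log m)$. Both $\mathrm{MET}(H_{r,t},\Sigma)$ and the cut cone contain all cut vectors and satisfy the inequalities we used. Lemmas 1 and 2 give both statements. □

## 5 Planar sign patterns with no $F_k$ minor

We begin with three ways of building formulations. For $X\subseteq V$, let $G^X$ be obtained by adding a new digon between every two nodes of $X$. A face of a plane signed graph is *odd* if an odd number of negative edges have that face on exactly one side. Deleting edges or nodes does not increase the number of odd faces.

**Lemma 6.**

(a) *For every node $v$, $\xi(G)\le\xi(G-v)+2m$.*

(b) *If $G$ is the union of edge-disjoint subgraphs $G_1,G_2$ with $V(G_1)\cap V(G_2)=X$, then $\xi(G)\le\xi(G_1^X)+\xi(G_2^X)$.*

(c) *If $G$ is a plane graph with at most $s$ odd faces, then $\xi(G)\le2^{s+1}m$.*

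*Proof.* (a) Add variables $\pi_u$ with $\pi_v=1/2$. For $e=uu'$, require $|\pi_u-\pi_{u'}|\le\zeta_e$ if $e$ is positive, and $|\pi_u+\pi_{u'}|\le\zeta_e$ if it is negative. These imply $\zeta\ge0$, and summing along an odd cycle $C$ through $v$ gives $\zeta(C)\ge1$.

Conversely, let $\zeta\in P(G)$. Let $d_0(u)$ and $d_1(u)$ be the least $\zeta$-lengths of even and odd walks from $v$ to $u$, truncated at $1$. Then $\pi=(d_1-d_0)/2$ is feasible.

(b) Give the two edges of each new digon lengths $\eta$ and $1-\eta$, the positive edge receiving $\eta$. Use the same variable on both sides, and impose $P(G_1^X)$ and $P(G_2^X)$.

Every $\zeta\in P(G)$ extends to the digons, one at a time. Indeed, the least lengths $d_0,d_1$ of even and odd walks between two nodes satisfy $d_0+d_1\ge1$. Thus $\eta=\min\{1,d_0\}$ creates no odd cycle of length less than one.

Conversely, suppose both systems hold. A path of $G_2$ between distinct nodes of $X$ forms an odd cycle with the new edge of opposite parity. It is therefore at least as long as the new edge of the same parity. Replacing such paths turns any odd cycle using edges of both sides into an odd closed walk of $G_1^X$, without increasing its length.

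(c) Let $T$ be the set of odd faces. Every odd cycle is a dual cut with an odd number of faces of $T$ on each side. Conversely, every such dual cut is an Eulerian edge set with an odd number of negative edges, and so contains an odd cycle.

By the max-flow min-cut theorem, $\zeta\ge0$ belongs to $P(G)$ exactly when, for each $T'\subseteq T$ of odd size, the dual has a unit flow from $T'$ to $T\setminus T'$ with capacities $\zeta$. Each flow takes $2m$ inequalities. □

We next recall the facts about *walls* that we need. An $s\times s$ wall is a subdivided hexagonal grid with $s$ disjoint paths as rows and $s$ disjoint paths as columns. Each row meets each column in a path. Contracting these intersections and suppressing subdivisions gives a square grid.

A wall is 2-connected, and in a planar graph we may choose the outer face so that it is drawn in the usual way. Intervals $I,J$ of at least two rows and columns then determine a closed disc $\Delta(I,J)$, bounded by a cycle in their extreme rows and columns. The part of the wall in this disc is a *subwall*.

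Call $X\subseteq V$ *$\theta$-linked* if, whenever $|Y|<\theta$, some component $\beta(Y)$ of $G-Y$ contains more than half of $X$. These components define a tangle on the separations of order less than $\theta/3$. The tangle form of the grid theorem gives the following.

**Theorem 4** (Robertson, Seymour and Thomas [15, 16])**.** *For every $s$ there is $\theta\ge s$ with the following property. If $X$ is $\theta$-linked in $G$, then $G$ has an $s\times s$ wall such that, whenever $|Y|<s$, every row avoiding $Y$ lies in $\beta(Y)$.*

A *switch* is a connected subgraph with two specified nodes, its *ends*, that contains both an even and an odd path between them. A 2-connected graph with an odd cycle is a switch for any two ends, since they can be joined to that cycle by disjoint paths.

The next lemma includes a simple argument that signed grids contain large positive grids. See [11] for a polynomial bound on that step.

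**Lemma 7.** *Let $n_0=4k^3+k2^k$. Suppose $G$ contains a subwall with at least $n_0$ rows, and $n_0$ disjoint switches meeting it exactly in their ends. If these ends lie on its top row and in distinct columns, then $G$ has an $F_k$ minor.*

*Proof.* Contract the subwall to a grid, and put $q=k-1$. The ends of each switch span an interval of the top row. Since interval graphs are perfect, either $q$ of these intervals are disjoint, or $4q^2$ share a point.

In the second case, all left ends of these intervals precede all their right ends. Order the intervals by their left ends. By the Erdős–Szekeres theorem, $2q$ of them have monotone right ends. Pair these consecutively, and join the two right ends in each pair along the top row. This gives $q$ disjoint switches whose ends span disjoint intervals.

In either case, prolong the $q$ switches to the second row, and stop regarding the top row as part of the grid.

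Resign so that the horizontal edges of the bottom $k$ rows are positive. There are at least $2n_0$ columns, so $2q$ of them have the same sequence of signs on their bottom $k-1$ edges. Resigning whole rows makes these edges positive. We obtain a subdivided positive grid with $k$ rows and $2q$ columns.

At least $2q$ rows remain above it. By Menger's theorem, they contain disjoint paths from the ends of the switches to the nodes immediately above the $2q$ selected columns. Indeed, fewer than $2q$ nodes miss some row, some starting column and some terminal column. By planarity of the grid, the paths preserve the left-to-right order.

Choosing a suitable path in each switch gives disjoint odd paths joining the tops of columns $2i-1$ and $2i$ of the positive grid, for $i\in[q]$. Use them in place of the corresponding top edges. Contracting the horizontal connections between columns $2i$ and $2i+1$, for $i<q$, and deleting duplicate edges gives $F_k$. □

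We also need a small case of the important separator technique of Marx [10]. A node set *separates* $S$ from $A$ if it meets every directed path from $S$ to $A$, possibly at an end.

**Lemma 8.** *Suppose a digraph has $p=|S|$ disjoint paths from $S$ to $A$. There is a set $Y$ of at most $p(p+2)$ nodes, all reachable from $S$, with the following property. If $S'\supseteq S$ can be separated from $A$ by at most $p+1$ nodes, then $Y$ and one further node separate $S'$ from $A$.*

*Proof.* Let $\kappa(Q)$ be the least size of a set separating $Q$ from $A$. We use two standard consequences of Menger's theorem. The function $\kappa$ is submodular. Also, there is a minimum separator $c(Q)$ *closest to $A$*, which separates every minimum separator for $Q$ from $A$.

Put $Y_0=c(S)$. For $y\in Y_0\setminus A$, let $Q_y$ consist of $Y_0$ and the out-neighbors of $y$. Then $\kappa(Q_y)>p$. Otherwise, a minimum separator for $Q_y$ would also be one for $S$, so $Y_0$ would separate $Q_y$ from $A$. But some path from $S$ to $A$ meets $Y_0$ only in $y$.

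Let $Y$ be the union of $Y_0$ and the sets $c(Q_y)$ with $\kappa(Q_y)=p+1$. It has the required size, and its nodes are reachable from $S$.

Given $S'$, submodularity and $\kappa(S\cup Y_0)=\kappa(S)$ yield a separator $Y'$ for $S'\cup Y_0$ with $|Y'|\le p+1$. If $Y_0\subseteq Y'$, we are done. Otherwise take $y\in Y_0\setminus Y'$. Then $y\notin A$, and $Y'$ separates $Q_y$ from $A$. So $Y'$ is a minimum separator for $Q_y$, and $c(Q_y)\subseteq Y$ separates $Y'$, hence $S'$, from $A$. □

**Lemma 9.** *For every $k$ there are $s\ge g\ge2$ with the following property. Let $G$ be planar with no $F_k$ minor, and let $W$ be an $s\times s$ wall in $G$. Then there are a set $Y$ of at most $g-2$ nodes and a 2-connected block $B$ of $G-Y$ such that $B$ meets at least $g$ rows of $W$ and has a drawing with at most $2g$ odd faces.*

*Proof.* Take $n_0$ from Lemma 7, and set $\nu=19n_0$, $g=4\nu^2$ and $s=3gn_0$. Passing to the block containing $W$, we may assume that $G$ is 2-connected. Each face $f$ is then bounded by a cycle $\partial f$.

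The top $3g$ rows contain $n_0$ disjoint $3g\times3g$ subwalls side by side. The subgraph of $G$ in the disc of each is 2-connected. If every disc contained an odd face, these subgraphs would be switches. Prolonging each along two middle columns to row $3g+1$ would give an $F_k$ minor by Lemma 7. So one disc, $\Delta_1$, contains no odd face.

Let $\Delta_0$ be the disc of its central $g\times g$ subwall. It is surrounded by $g$ disjoint concentric cycles in $\Delta_1\setminus\Delta_0$. On each of the $g$ central columns, take the first node in $\Delta_0$, starting from the top. Let $A$ be the set of these nodes, and obtain $G'$ by deleting all other nodes in $\Delta_0$.

Direct every edge of $G'$ both ways. For each odd face $f$ of $G$, add two *sources*, each with arcs to all nodes of $\partial f$. Choose a maximal set $\mathcal F$ of odd faces subject to the following conditions:

- $|\mathcal F|\le\nu$;
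- each node lies on at most three faces of $\mathcal F$;
- the $2|\mathcal F|$ sources of $\mathcal F$ have disjoint paths to $A$.

**Claim 4.** $|\mathcal F|<\nu$.

*Proof of claim.* Suppose $|\mathcal F|=\nu$. Shorten the two paths of each $f\in\mathcal F$ so that they start on $\partial f$ and meet $\partial f\cup A$ only at their ends. Together with $\partial f$ they form a switch. We count the pairs of switches that intersect.

Place a new node in each face of $\mathcal F$, adjacent to its boundary, and contract the $2\nu$ paths. This shows that the incidence graph between the faces and the paths is planar and bipartite. It has at most $6\nu$ edges.

The graph on $\mathcal F$ recording which face boundaries intersect is also planar. Indeed, at most three of these faces meet at a node, and they can be joined pairwise around that node without crossings. It has at most $3\nu$ edges.

Thus at most $9\nu$ pairs of switches intersect. By Turán's theorem, at least $\nu/19=n_0$ switches are pairwise disjoint. Lemma 7, applied to the subwall in $\Delta_0$, gives a contradiction. ⋄

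Apply Lemma 8 to the sources of $\mathcal F$. Let $Y$ consist of the resulting nodes that belong to $G$, together with all nodes lying on three faces of $\mathcal F$. The edge bound for planar bipartite graphs shows that there are at most $2|\mathcal F|$ nodes of the latter kind. Hence
$$|Y|\le(2\nu-2)2\nu+2\nu\le g-2.$$
One of the concentric cycles, $K$, avoids $Y$. Let $B$ be the block of $G-Y$ containing $K$. It meets at least $g$ rows.

**Claim 5.** *Every odd face $f$ of $G$ with $\partial f\subseteq B$ belongs to $\mathcal F$.*

*Proof of claim.* Suppose not. Since $\partial f$ avoids $Y$, the set $\mathcal F\cup\{f\}$ satisfies the first two conditions, so it fails the third. The sources of $f$ are not reachable from those of $\mathcal F$, and one node cannot remove both. By Menger's theorem and Lemma 8, $Y\cup\{v\}$ therefore separates $\partial f$ from $A$ in $G'$, for some node $v$.

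However, $B-v$ contains a path from $\partial f$ to $K$. Stopped at its first node on $K$, this path lies in $G'$. The graph $K-v$ is connected. Finally, one of the $g$ central column segments from $K$ down to $A$ avoids $Y\cup\{v\}$. This is a contradiction. ⋄

A face of $B$ that is not a face of $G$ contains a component of $G-V(B)$. This component has at least two neighbors in $B$, because $G$ is 2-connected. It must meet $Y$, because $B$ is a block of $G-Y$. Hence $B$ has at most $|\mathcal F|+|Y|\le2g$ odd faces. □

We pass from this local statement to the whole graph by the usual recursion of graph minor theory [15]. Fix $g,s$ from Lemma 9 and $\theta$ from Theorem 4.

**Lemma 10.** *Let $G$ be planar with no $F_k$ minor, and let $X\subseteq V$ with $|X|\le2\theta$. There are sets $X\subseteq Z\subseteq U\subseteq V$ such that:*

(i) *$|Z|\le3\theta$;*

(ii) *$G[U\setminus Z]$ has a drawing with at most $2\theta$ odd faces;*

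(iii) *every component of $G-U$ has fewer than $2\theta$ neighbors, at most one of which is outside $Z$.*

*Proof.* If $n\le2\theta$, take $Z=U=V$. Otherwise enlarge $X$ to size $2\theta$. If a set $Y$ witnesses that $X$ is not $\theta$-linked, take $Z=U=X\cup Y$. Every remaining component has at most $|Y|+\theta<2\theta$ neighbors.

If $X$ is $\theta$-linked, apply Lemma 9 to the wall given by Theorem 4. Put $Z=X\cup Y$ and $U=Z\cup V(B)$. Then (i) holds, and (ii) holds because $G[U\setminus Z]=B-X$.

Each component of $G-U$ lies in a component $D$ of $G-Y-V(B)$. As $B$ is a block, the neighbors of $D$ lie in $Y\cup\{v\}$ for some $v\in V(B)$. Some row meets $B$ and avoids $Y\cup\{v\}$. Therefore $B-v$ lies in $\beta(Y\cup\{v\})$, and $D$ contains fewer than $\theta$ nodes of $X$. The neighbors of the original component lie in $Y\cup\{v\}\cup(X\cap D)$, which proves (iii). □

*Proof of Theorem 2.* If $\mathcal G$ contains every $F_k$, it contains the signed graphs of Theorem 1. For the converse, fix $k$ with $F_k\notin\mathcal G$, and set
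$$c_1=2^{2\theta+1}+6\theta,\qquad c_2=4\theta^2c_1.$$
We show by induction on $|V\setminus X|$ that, for $G\in\mathcal G$ and $X\subsetneq V$ with $|X|<2\theta$,

$$\xi(G^X)\le c_2\big(|E|+2|V\setminus X|-1\big). \tag{8}$$

Apply Lemma 10 to $X$ together with one further node. Let $D_1,\dots,D_q$ be the node sets of the components of $G-U$, and let $X_i$ be the set of neighbors of $D_i$. Let $G_i$ be the graph on $D_i\cup X_i$ whose edges are those with an end in $D_i$.

Obtain $T$ from $G[U]$ by adding the digons for $X$ and for each $X_i$. Every added edge has an end in $Z$, so $T-Z=G[U\setminus Z]$. Lemma 6(a) and (c) give
$$\xi(T)\le c_1|E(T)|\le c_2\big(|E(G[U])|+q+1\big).$$
We have $\sum_i|D_i|\le|V\setminus X|-1$. By Lemma 6(b) and induction,
$$\xi(G^X)\le\xi(T)+\sum_{i=1}^q c_2\big(|E(G_i)|+2|D_i|-1\big)\le c_2\big(|E|+2|V\setminus X|-1\big).$$
This also covers the base case, in which $q=0$.

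Delete isolated nodes and take $X=\emptyset$ in (8). Since planar graphs have no odd-$K_5$ minor, Lemma 1 gives $\tau(G)\le5c_2m$. □

## 6 Formulations for zero-one quadratic programs

Let $K_3^2$ be the triangle with each edge replaced by a digon. We use two known results on signed graphs $G$ with no odd-$K_4$ minor.

- **Gerards [8].** If $G$ has no $K_3^2$ minor, it has an orientation and integer edge values $d_e$ whose signed sum is $\pm1$ along every odd cycle and $0$ along every even cycle. The theorem is stated for graphs with all edges negative and $d=1$. Subdividing the positive edges gives this form.
- **Lovász and Schrijver**, see [17, Theorem 2.2]. Suppose $G$ is 2-connected, has no parallel edges of equal sign, and has a $K_3^2$ minor. Then either $G=K_3^2$, or $G$ is the edge-disjoint union of connected subgraphs $G_1,G_2$ sharing exactly two nodes, each with at least three nodes and an odd cycle.

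**Lemma 11.** *If $G$ has no odd-$K_4$ minor, then $\xi(G)\le2m+9n$.*

*Proof.* Suppose first that $G$ has no $K_3^2$ minor. Require $|\pi_v-\pi_u-d_e|\le\zeta_e$ for each oriented edge $e=uv$. By the negative cycle criterion for potentials, such a $\pi$ exists exactly when $\zeta\in P(G)$. Hence $\xi(G)\le2m$.

In general $P(G)$ is the product of the polyhedra of the blocks. It suffices to prove $\xi(G)\le2m+9n-26$ for 2-connected $G$ with $n\ge3$. We use induction on $n$, and then on $m$.

Two parallel edges of equal sign can be replaced by one, whose variable is bounded above by both of theirs. This costs two inequalities. The polyhedron $P(K_3^2)$ is defined by $13$ inequalities, as required.

In the remaining case, let $X=V(G_1)\cap V(G_2)$. Each side has two disjoint paths from $X$ to an odd cycle, so it has a digon on $X$ as a minor. Thus $G_1^X$ and $G_2^X$ are 2-connected minors of $G$ with fewer nodes. Lemma 6(b) gives
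$$\xi(G)\le2(m+4)+9(n+2)-52=2m+9n-26. \qquad\square$$

*Proof of Proposition 1.* Introduce $y_{ij}$ for $x_ix_j$, with the $4m$ inequalities
$$y_{ij}\ge0,\qquad y_{ij}\ge x_i+x_j-1,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j.$$
Put $z_{ij}=x_i+x_j-2y_{ij}$, and impose $z\in\mathrm{MET}(G,\Sigma)$ using Lemma 11. This system has at most $6m+9n$ inequalities, and every binary solution extends to a solution of it.

Add a node $o$ adjacent to all nodes of $G$, and put $z_{oi}=x_i$. The first $4m$ inequalities become the triangle inequalities through $o$. They imply the bounds $0\le z\le1$ and, by triangulation, all cycle inequalities through $o$ [3]. Hence the feasible vectors $z$ form a polytope between $\mathrm{CUT}(G+o)$ and $\mathrm{MET}(G+o,\Sigma')$, for every signature $\Sigma'$ with $\Sigma'\cap E=\Sigma$.

As in [12, Section 5], the objective becomes $-w^Tz$ with $w_{ij}=q_{ij}/2$ on $E$, and no signed graph $(G+o,\Sigma')$ has an odd-$K_5$ minor. Theorems 1 and 2 of [12] show that our system gives the value of (QP) whenever all $w_{oi}$ are nonzero. The remaining values of $c$ follow by continuity. □
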